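# Identical Histograms from Almost Disjoint Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether two search algorithms that obtain the same results on the same cost functions must have searched the same points. If their histograms of cost values agree on every cost function, the answer is yes. If an arbitrarily small fraction of exceptions is allowed, the answer is no. For any fixed set of cost values, there are arbitrarily many algorithms that pairwise share a vanishing fraction of their points, yet return identical histograms on almost all cost functions. We then determine how much overlap two algorithms making $m$ evaluations need. Below order $\sqrt m$ their histograms are asymptotically independent. At order $\sqrt m$ their mean costs can be almost perfectly correlated, and for binary costs their histograms can almost always coincide.

## 1 Introduction

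The no free lunch (NFL) theorem of Wolpert and Macready [10] says that, on a uniformly random cost function, every search algorithm has the same distribution of results. It does not say how the results of two algorithms are related when both are run on the *same* function.

Two passages of [10] bear on that relation. Section 4 shows that if two algorithms never visit a common point, there is no head-to-head asymmetry between them. (Their results are in fact independent.) Section 9.2 proposes to call two algorithms close when they produce the same histograms on most cost functions. It raises the possibility that algorithms could be close in this sense while working in quite different ways.

Together these passages suggest a question. *Can two algorithms be close while hardly ever visiting the same points?*

One would expect not. The values of a random cost function are independent, so an algorithm learns nothing about the points it skips. If two algorithms share one point in a thousand, it seems that the correlation of their mean costs should be about one in a thousand. For algorithms that fix their points in advance, this is exactly right.

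For adaptive algorithms it is wrong. Section 3 gives two very simple algorithms for costs in $\{0,1\}$ which, with $10^8$ evaluations each, share on average at most one point in a thousand. Each total cost has standard deviation $5000$. Yet there is no cost function on which the two totals differ by $1000$.

Section 2 sets up the framework and states our central result, the mimicry theorem. It also shows that the exceptional cost functions in that theorem cannot be removed. Section 3 presents the basic construction and its geometry. Section 4 locates the threshold of $\sqrt m$ shared points and applies it to head-to-head comparisons. Section 5 discusses what remains open. The longer proofs are in the appendices.

Much of the work following [10] determines the priors for which NFL holds [4, 7], and so compares the algorithms' separate distributions. Wolpert [9] points out that the NFL theorems leave their covariation untouched. We know of no earlier quantitative form of the no-overlap theorem.

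The closest ideas come from probability theory. The construction of Section 3 uses the classical fact that forward and dual coalescing random walks do not cross [1, 6]. Its cylindrical version is studied in [3]. Benjamini, Schramm and Wilson [2] use coalescing paths to build Boolean functions that can be evaluated with each bit unlikely to be read. One of their lower bounds, like ours, compares two runs with independent ones. Their algorithms may report any function of what they read, whereas ours must report the histogram of everything they read.

## 2 Mimicry Theorem for Search

Let $\mathcal X$ and $\mathcal Y\subset\mathbb R$ be finite, with $|\mathcal Y|\ge2$, and let $f:\mathcal X\to\mathcal Y$ be uniformly random. Write $v$ for the variance of one cost value. As in [10], an algorithm $a$ evaluates $m$ distinct points, choosing each from the values seen so far. Write $V_a$ for the set it visits, $\vec c_a$ for its histogram of cost values, and $S_a$ for its total cost. The *overlap* of two algorithms is

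$$N(a,b)=E\,|V_a\cap V_b|.$$

In existence statements, $\mathcal X$ is any sufficiently large finite set and the algorithms are deterministic.

We use the fact that underlies the NFL theorem. Given everything an adaptive procedure has seen, the values at unvisited points are still independent and have their original distribution. We call such values *fresh*. In particular, the values found by any one algorithm are i.i.d. The same holds for any i.i.d. cost values, uniform or not.

Exact agreement determines where an algorithm has searched:

**Theorem (rigidity):** If $S_a=S_b$ for every $f$, then $V_a=V_b$ for every $f$.

So two algorithms with the same histogram on all cost functions differ only in the order of their evaluations. Our central result is that this conclusion fails completely when "all" is weakened to "almost all".

**Theorem (mimicry):** Fix $\mathcal Y$, an integer $K\ge2$, and $\epsilon>0$. For all sufficiently large $m$ there are algorithms $a_1,\dots,a_K$ such that

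$$P(\vec c_{a_1}=\dots=\vec c_{a_K})\ge1-\epsilon,\qquad N(a_i,a_j)\le\epsilon m\quad(i\ne j).\tag{1}$$

On all but a fraction $\epsilon$ of cost functions, these algorithms tie under every performance measure $\Phi(\vec c)$ at once. They are also close in the geometric sense of [10]. There $\vec v_{c,a,m}$ is the indicator vector of the cost functions on which $a$ produces $\vec c$, and Eq. (1) gives

$$\sum_{\vec c}\|\vec v_{c,a_i,m}-\vec v_{c,a_j,m}\|^2\le2\epsilon\sum_{\vec c}\|\vec v_{c,a_i,m}\|^2 .$$

The proof has two parts. Appendix B makes the histograms agree to within a small fraction of their natural fluctuation. Appendix C removes the remaining difference.

### 2.1 Proof of rigidity

Shift $\mathcal Y$ to have mean zero, which preserves the hypothesis. We prove the theorem by induction on $|\mathcal X|$, for the larger class of algorithms that may stop at any time.

Let $x_t$ and $y_t$ be the $t$th point and value of $a$, with $y_t=0$ once $a$ has stopped. Fix a point $x$. If $a$ does not visit $x$, then $f(x)$ is fresh at the end of the run. Hence

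$$E[S_af(x)]=\sum_{s,t}E[y_sy_t\mathbf 1\{x_t=x\}]=v\,P(x\in V_a),\tag{2}$$

because in each term with $s\neq t$ the later value has conditional mean zero. So $S_a\equiv S_b$ implies $P(x\in V_a)=P(x\in V_b)$ for every $x$.

If $a$ visits nothing, neither does $b$. Otherwise let $x$ be the first point of $a$. Then $b$ visits $x$ on every $f$. Fix the value of $f(x)$ and delete that evaluation from both algorithms. This leaves two algorithms on $\mathcal X\setminus\{x\}$ whose totals always agree, and the inductive hypothesis applies. QED.

### 2.2 Shared randomness

Our constructions let the algorithms share a random *seed*, independent of $f$. The seed can always be removed. Suppose $r$ nonnegative quantities, such as overlaps and failure probabilities, have averages over the seed at most $\beta_1,\dots,\beta_r$. Divide each by its bound, add, and choose a seed for which the sum is at most $r$. The resulting deterministic algorithms satisfy the bounds $r\beta_1,\dots,r\beta_r$. The factor $r$ is absorbed in our constants.

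## 3 Two algorithms on a cylinder

Take $\mathcal Y=\{0,1\}$ and $\mathcal X=\{1,\dots,m\}\times\mathbb Z_w$. Call the points with first coordinate $t$ the $t$th *layer*. The seed $\theta$ is uniform on $\{0,\dots,w-1\}$. Each algorithm evaluates one point per layer.

i) Algorithm $a$ goes through $t=1,\dots,m$ and evaluates
$$y_t=f(t,\ \theta+1+y_1+\dots+y_{t-1}).$$

ii) Algorithm $b$ goes through $t=m,\dots,1$ and evaluates
$$z_t=f(t,\ -z_{t+1}-\dots-z_m).$$

We call this pair the *counter* of length $m$ and width $w$. To compare the two totals, exchange their terms one at a time. Put

$$H_t=\theta+\sum_{s\le t}y_s+\sum_{s>t}z_s,\qquad e_t=\theta+\sum_{s<t}y_s+\sum_{s>t}z_s .$$

Then $H_{t-1}=e_t+z_t$ and $H_t=e_t+y_t$. So $\lfloor H_{t-1}/w\rfloor$ and $\lfloor H_t/w\rfloor$ can differ only if $e_t\equiv-1\pmod w$. But that is precisely when the two algorithms evaluate the same point of layer $t$, and then $y_t=z_t$. Therefore, for every $f$,

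$$\Big\lfloor\frac{\theta+S_a}{w}\Big\rfloor=\Big\lfloor\frac{\theta+S_b}{w}\Big\rfloor.\tag{3}$$

Now consider the overlap. The sum $\sum_{s<t}y_s$ depends only on $\theta$ and the layers before $t$. By freshness its distribution does not depend on $\theta$. The sum $\sum_{s>t}z_s$ depends only on the layers after $t$. So $\theta$ and the two sums are independent, and $e_t$ is uniform modulo $w$. Averaged over $\theta$, the overlap is $m/w$. Choosing the best $\theta$ proves the following:

**Theorem (counter):** For $\mathcal Y=\{0,1\}$ and all positive integers $m,w$, there are algorithms with

$$|S_a-S_b|\le w-1\ \text{ for every } f,\qquad N(a,b)\le m/w.\tag{4}$$

Geometrically, $a$ follows a path along a cylinder, and $b$ follows a dual path in the opposite direction. The total cost of each measures how far it winds around the cylinder. The paths cannot cross, so they wind equally often, although they rarely touch.

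The argument for Eq. (3) applies to any array of bits, and the overlap calculation applies to any i.i.d. bits, fair or not.

## 4 How much overlap is needed

In Eq. (4), taking $w$ to be a small multiple of $\sqrt m$ makes the totals nearly equal on the scale of their fluctuations, with overlap $O(\sqrt m)$. That order is the best possible, and it is attainable for every $\mathcal Y$.

**Theorem (square-root law):** Fix $\mathcal Y$.

i) If $N(a,b)=o(\sqrt m)$ along a sequence of pairs with $m\to\infty$, then $(\vec c_a-E\vec c_a)/\sqrt m$ and $(\vec c_b-E\vec c_b)/\sqrt m$ converge jointly to independent Gaussian vectors. Moreover
$$\operatorname{corr}(S_a,S_b)\to0,\qquad P(S_a=S_b)\to0,\qquad P(S_a<S_b)\to\tfrac12 .$$

ii) For every $\epsilon>0$ there is a $C$ such that, for all large $m$, some pair has
$$N(a,b)\le C\sqrt m,\qquad \operatorname{corr}(S_a,S_b)\ge1-\epsilon.$$

iii) If $|\mathcal Y|=2$, then for all $m$ and $\epsilon\in(0,1)$ some pair has
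$$N(a,b)\le C\epsilon^{-5}\sqrt m,\qquad P(\vec c_a=\vec c_b)\ge1-\epsilon,$$
where $C$ is an absolute constant.

Part iii) is proven in Appendix A. For the rest of this section we shift $\mathcal Y$ to have mean zero.

### 4.1 Proof for small overlap

Run $a$, and then run $b$, recording only its values outside $V_a$. Complete this list to length $m$ with independent auxiliary values. Every recorded value is fresh. So the histogram $\vec c\,'$ of the list is independent of $\vec c_a$ and has the same distribution. Also

$$E\|\vec c_b-\vec c\,'\|_1\le2N(a,b).\tag{5}$$

The joint limit and the two probabilities in part i) follow from Eq. (5) and the central limit theorem. The correlation converges because $S_a/\sqrt m$ and $S_b/\sqrt m$ have bounded fourth moments. QED.

### 4.2 Proof for general cost values

We simulate each bit of the counter by its own row of $h^3$ points. To read the bit, evaluate the row in order until the running sum has absolute value at least $h$, or the row is exhausted. Let $T$ be the final sum and $\tau$ the number of evaluations. The bit is $\xi=\mathbf 1\{T>0\}$.

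Wald's identity gives $vE\tau=ET^2\le(h+O(1))^2$, so the row is exhausted with probability $O(1/h)$. Thus $T/h-(2\xi-1)\to0$ in $L^2$ as $h\to\infty$, and $E\tau\sim h^2/v$. Write

$$T=\alpha+\beta\xi+r,\qquad r=T-E[T\mid\xi].$$

Given $\eta>0$, we can therefore fix $h$ with $Er^2\le\eta E\tau$ and $\beta>0$.

Run the counter on these bits, with length $M=\lfloor m/E\tau\rfloor$ and width $w=\lceil\sqrt{\eta m}/\beta\rceil$. Its overlap is at most $h^3M/w=O(\sqrt m)$. By Eq. (3), the terms $\alpha+\beta\xi$ contribute at most $\sqrt{\eta m}$ to the difference of the totals. Each algorithm's terms $r$ are i.i.d. with mean zero, so their sum has $L^2$ norm at most $\sqrt{\eta m}$.

The number $L$ of evaluations made by either algorithm is a sum of $M$ independent copies of $\tau$, so $E|L-m|=O(\sqrt m)$. Stop each algorithm at $m$ evaluations, or pad it to $m$ with points the other never visits. By Wald's identity the resulting change in its total has mean square $vE|L-m|$. Altogether

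$$\|S_a-S_b\|_2\le3\sqrt{\eta m}+O(m^{1/4}).$$

Since $\operatorname{corr}(S_a,S_b)=1-\|S_a-S_b\|_2^2/(2vm)$, part ii) follows. QED.

### 4.3 Head-to-head comparisons

By part i), with overlap $o(\sqrt m)$ each algorithm has the lower mean cost about half the time. This symmetry breaks down at the same threshold.

**Corollary:** For every $\mathcal Y$ and $\epsilon>0$ there is a $C$ such that, for all large $m$, some pair has $N(a,b)\le C\sqrt m$ and $P(S_a<S_b)\ge1-\epsilon$.

**Proof:** Choose $\lambda$ with $3/\lambda^2<\epsilon/2$. A standard Gaussian random walk almost surely falls below $-\lambda\sqrt j$ at some step $j$. Choose $k$ so that this happens by step $k$ with probability greater than $1-\epsilon/2$. Let $n=\lfloor m/k\rfloor$. Part ii) gives pairs $(a_i,b_i)$, $i\le k$, on disjoint spaces, each with $n$ evaluations, overlap $O(\sqrt n)$, and $E(S_{a_i}-S_{b_i})^2\le vn/k$.

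Algorithm $b$ runs $b_1,\dots,b_k$. Algorithm $a$ evaluates up to $k$ private blocks of $n$ points. If its total after block $j$ is below $-\lambda\sqrt{vjn}$, it switches to running $a_{j+1},\dots,a_k$. Both pad to $m$ with private points. The overlap is $O(\sqrt m)$.

For large $m$ the switch occurs with probability at least $1-\epsilon/2$. Given the private blocks and a switch at $j$, the rest of $S_a-S_b$ has mean zero and variance at most $vjn+vn+2vk\le3vjn$. By Chebyshev's inequality it cancels the lead with probability less than $\epsilon/2$. QED.

## 5 Discussion and Future Work

### 5.1 Discussion

One can compare algorithms by where they search or by what they find. The rigidity theorem says that the two comparisons have the same notion of equality. The mimicry theorem says that they have very different notions of closeness.

This matters when several algorithms are run in the hope that one succeeds where the others fail. That they explore almost entirely different points does not guarantee any benefit, even on cost functions with no structure. Conversely, agreement between two almost disjoint searches does not show that the cost function has structure. A few adaptively placed common points can account for all of it.

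### 5.2 Future work

We have determined the order of the necessary overlap for two algorithms in two cases: mean cost with any $\mathcal Y$, and the whole histogram with $|\mathcal Y|=2$. For whole histograms with $|\mathcal Y|\ge3$, or for three or more algorithms, we have shown only that it is at least of order $\sqrt m$ and is $o(m)$. Finding the true order is the main open problem.

We have also not optimized the dependence on $\epsilon$, or allowed $\mathcal Y$ to grow. Some restriction on $\mathcal Y$ is necessary. If $|\mathcal Y|\gg m^2$, distinct visited points almost always have distinct values, and equal histograms then force equal visited sets.

## A Proof related to binary histograms

We need an estimate for the meeting time of two random walks, uniform in the step size. The method is standard [8].

**Lemma:** Let $\sigma\ge2$ be an integer. Let $W$ be integer-valued, with $\operatorname{Var}W\le2\sigma^2$ and $P(W=k)\ge c/\sigma$ for $\sigma$ consecutive integers $k$. Two independent walks with steps distributed as $W$, started at integers $p$ apart, fail to meet within $T$ steps with probability at most

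$$C\,\frac{\sigma+|p|/\sigma}{\sqrt T},\tag{6}$$

where $C$ depends only on $c>0$.

**Proof:** Let $\psi(u)=|Ee^{iuW}|^2$. Then $1-\psi(u)=E[1-\cos u(W-W')]$ for an independent copy $W'$. For $|u|\le\pi$ the hypotheses give

$$2\sigma^2u^2\ \ge\ 1-\psi(u)\ \ge\ c^2\Big(1-\frac{\sin^2(\sigma u/2)}{\sigma^2\sin^2(u/2)}\Big)\ \ge\ c'\min(1,\sigma^2u^2).$$

The expected number of coincidences up to time $T$ is

$$G(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(pu)\sum_{t=0}^T\psi(u)^t\,du .$$

The range $|u|\le1/(2\sigma\sqrt T)$ shows that $G(0)\ge\sqrt T/(4\pi\sigma)$. Bounding the sum by $1/(1-\psi)$ gives

$$G(0)-G(p)\le C'\int_{-\pi}^{\pi}(1-\cos pu)\Big(1+\frac1{\sigma^2u^2}\Big)du\le C''\Big(1+\frac{|p|}{\sigma^2}\Big).$$

By the Markov property the meeting probability is at least $G(p)/G(0)$. QED.

We now prove part iii) of the square-root law, taking $\mathcal Y=\{0,1\}$. A long counter brings the totals close together, and a sequence of short stages then closes the gap.

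1) A *stage* has integer parameters $\sigma\ge4$ and $w\ge1$, and consists of $\sigma^3$ rounds. An algorithm entering with total $s$ takes the label $\lfloor s/w\rfloor$. For each round and each possible label there is a separate counter of length $\sigma^2w^2$ and width $w$, with its own seed.

In each round, $a$ runs forward and $b$ runs backward on the counter named by its own label. If an algorithm obtains total $B$ there, it adds $W=\lfloor(\theta+B)/w\rfloor$ to its label. The stage uses $\sigma^5w^2$ evaluations and has overlap at most $\sigma^5w$.

2) Unequal labels move independently. Equal labels stay equal, by Eq. (3).

The total $B$ is binomial and independent of $\theta$. Hence $E[wW\mid B]=B$ and $\operatorname{Var}W\le(\sigma^2+1)/4$. Each integer within $2\sigma w$ of $EB$ has probability at least $c/(\sigma w)$, for an absolute $c>0$. So each of the $\sigma$ integers nearest $EB/w$ is taken by $W$ with probability at least $c/\sigma$, and the lemma applies.

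If the entering totals differ by at most $\sigma^2w$, the labels differ by at most $\sigma^2$. By Eq. (6) they meet except with probability $O(\sigma^{-1/2})$.

3) An algorithm's final total, minus $w$ times its final label, is an initial remainder in $[0,w)$ plus $\sigma^3$ independent terms $B-wW$. These terms have mean zero and absolute value less than $w$. Their sum exceeds $\sigma^{7/4}w$ in absolute value with probability at most $\sigma^{-1/2}$.

So except with probability $O(\sigma^{-1/2})$, a stage takes a gap of at most $\sigma^2w$ to a gap of at most $3\sigma^{7/4}w$. If $w=1$, labels equal totals, and the gap becomes zero.

4) Fix an integer $\sigma\ge48^4$, and suppose $m\ge2\sigma^5$. Let $w_0=64^k$ be the largest power of $64$ with $2\sigma^5w_0^2\le m$. Use stages $i=0,\dots,k$ with

$$\sigma_i=2^i\sigma,\qquad w_i=64^{-i}w_0 .$$

Then $3\sigma_i^{7/4}w_i\le\sigma_{i+1}^2w_{i+1}$, so each stage delivers the gap that the next requires. Summing geometric series, the stages use at most $2\sigma^5w_0^2$ evaluations. They have overlap at most $2\sigma^5w_0$ and total failure probability $O(\sigma^{-1/2})$.

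5) Before the stages, spend all remaining evaluations on one counter of width $w_0$. This leaves a gap below $w_0$, and adds at most $m/w_0$ to the overlap. The total overlap is $O(\sigma^{5/2}\sqrt m)$. If instead $m<2\sigma^5$, the choice $a=b$ meets the same bound. Taking $\sigma$ to be a large constant times $\epsilon^{-2}$ completes the proof. QED.

## B Proof related to approximate mimicry

The counter matches one statistic for two algorithms. We must match $d=|\mathcal Y|-1$ statistics for $K$ algorithms. We first work with points that carry independent standard Gaussian vectors in $\mathbb R^d$, and return to $\mathcal Y$ in step 5.

A *family* is a finite set of algorithms on a finite space, with a shared seed and a common number $n$ of evaluations. We use three properties of families:

- It is *$\epsilon$-thin* if every pair has overlap at most $\epsilon n$.
- It *$\epsilon$-matches* a set $J$ of coordinates if, with probability at least $1-\epsilon$, all its totals agree to within $\epsilon\sqrt n$ in each coordinate of $J$.
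- It is *layered* if the space is divided into $n$ layers and each member evaluates one point per layer.

1) *For scalar values and every $\epsilon$, there is a layered, $\epsilon$-thin, $\epsilon$-matching pair.*

Cut the circle $\mathbb R/w\mathbb Z$ into $R$ equal arcs, and give each layer one point per arc. Let $\theta,\theta'$ be independent and uniform on $[0,w)$. Algorithm $a$ goes forward, obtaining $y_t$ at the arc containing $P_t=\theta+\sum_{s<t}y_s$. Algorithm $b$ goes backward, obtaining $z_t$ at the arc containing $Q_t=\theta'-\sum_{s>t}z_s$.

As in Section 3, $P_t$ and $Q_t$ are independent and uniform modulo $w$. So the overlap is $n/R$. Let $I_t$ indicate that the two points in layer $t$ differ, let $e_t=P_t-Q_t$, and let $\langle x\rangle$ be the distance from $x$ to $w\mathbb Z$. Then

$$P(I_t=1\mid e_t\bmod w)\le R\langle e_t\rangle/w.\tag{7}$$

In place of the floor function of Eq. (3), define $g$ by

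$$g(0)=0,\qquad g'(x)=\frac{\gamma}{1+\langle x\rangle},\qquad\gamma=\frac{w}{2\ln(1+w/2)} .$$

This function is increasing and fixes every multiple of $w$, so $|g(x)-x|\le w$. Let $Z$ be standard Gaussian and put $\bar g(e)=Eg(e+Z)$. We have $1+\langle e\rangle\le(1+\langle e+Z\rangle)(1+|Z|)$, so the Gaussian Poincaré inequality gives

$$\operatorname{Var}g(e+Z)\le E\,g'(e+Z)^2\le\frac{4\gamma^2}{(1+\langle e\rangle)^2}.\tag{8}$$

Put $H_t=\theta-\theta'+\sum_{s\le t}y_s+\sum_{s>t}z_s$, so that $H_n-H_0=S_a-S_b$. Since $y_t=z_t$ when $I_t=0$,

$$g(H_n)-g(H_0)=\sum_tI_t\big[g(e_t+y_t)-\bar g(e_t)\big]-\sum_tI_t\big[g(e_t+z_t)-\bar g(e_t)\big].$$

This is a forward and backward martingale decomposition, in the manner of [5]. Indeed, reveal the seed, the whole run of $b$, and the first $t-1$ steps of $a$. Then $e_t$ and $I_t$ are known, and $y_t$ is fresh if $I_t=1$. So the terms of the first sum are orthogonal. Exchanging the roles of $a$ and $b$ shows the same for the second sum.

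By Eqs. (7) and (8), each term has mean square at most

$$\frac1w\int_{-w/2}^{w/2}\frac{R|e|}{w}\,\frac{4\gamma^2}{(1+|e|)^2}\,de\le\frac{2R}{\ln(1+w/2)} .$$

Therefore

$$\|S_a-S_b\|_2\le2w+2\sqrt{\frac{2Rn}{\ln(1+w/2)}} .$$

Choosing $R$ large, then $w$, and then $n$ proves the claim.

2) *The same holds for families of any size $K$.*

It suffices to double $K$. Fix a layered, $\epsilon$-thin, $\epsilon$-matching family of size $K$, the *outer* family. Replace each of its points $x$ by an independent copy of the pair from step 1, with parameter $\epsilon'$ and $n'$ evaluations. For $i=1,2$, let $Z_i(x)$ be the total of member $i$ on that copy, divided by $\sqrt{n'}$. Each array $Z_i$ is i.i.d. standard Gaussian. Algorithm $(k,i)$ runs the $k$th outer algorithm on $Z_i$. The new family is layered, with layers indexed by an outer and an inner layer.

Distinct algorithms with the same $i$ have overlap at most $\epsilon nn'$. Those with different $i$ have overlap at most $\epsilon'n'$ times the number of outer points.

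As $\epsilon'\to0$, we have $Z_1-Z_2\to0$ in probability. The total of an outer algorithm is a fixed measurable function $F$ of the outer seed and the array. Approximate $F$ in probability by a function that is Lipschitz in the array, uniformly in the seed. The approximation is equally good for $Z_1$ and $Z_2$, whatever $\epsilon'$ is, because their joint distributions with the seed are the same. Hence $F(Z_1)-F(Z_2)\to0$ in probability.

For small $\epsilon'$ the new family is thus $\epsilon$-thin and $3\epsilon$-matching. Since $\epsilon$ was arbitrary, the claim follows.

3) *Acting in one coordinate while matching others.*

Call $J$ *matchable* if there are families of every size that are $\epsilon$-thin and $\epsilon$-match $J$, for every $\epsilon$, and whose choices depend only on the seed and the coordinates in $J$. The empty set is matchable, using disjoint searches.

Let $J$ be matchable and $i\notin J$. Take any scalar layered algorithms, on $n$ layers of $R$ points each. Give each layer an independent copy of an $R$-member family for $J$, with parameter $\epsilon'$ and $n'$ evaluations. To evaluate point $\alpha$ of a layer, run member $\alpha$ and return its total in coordinate $i$, divided by $\sqrt{n'}$. We call this *lifting*. As $\epsilon'\to0$ it has two properties.

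i) The array of all $nR$ returnable values converges in total variation to an i.i.d. standard Gaussian array. To see this, condition on the seeds and the coordinates in $J$. The values in a layer are then centered Gaussian, with covariance matrix $|V_\alpha\cap V_\beta|/n'$. That matrix tends to the identity in probability.

ii) With probability at least $1-n\epsilon'$, all ways of choosing one member per layer give totals within $n\epsilon'\sqrt{n'}$ of one another in each coordinate of $J$.

4) *Every $J$ is matchable.*

Lift an $\epsilon$-thin, $\epsilon$-matching family from step 2. For small $\epsilon'$, the two properties show that the result $2\epsilon$-matches $J\cup\{i\}$. For any two of its members, layers in which they choose the same $\alpha$ contribute at most $(\epsilon n+o(1))n'$ to the overlap. The other layers contribute at most $nR^2\epsilon'n'$. The choices depend only on the seeds and the coordinates in $J\cup\{i\}$. So $J\cup\{i\}$ is matchable, and induction finishes the step.

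5) *Return to $\mathcal Y$.*

Map $\mathcal Y$ to the vertices of a regular simplex in $\mathbb R^d$, scaled so that a random value has mean zero and identity covariance. For a given number of evaluations, the *vector total* of these images determines the histogram.

Replace each Gaussian point $x$ by a block of $\ell$ actual points, with vector total $\sqrt\ell\,U(x)$. By the central limit theorem, $U(x)$ can be coupled to a standard Gaussian vector $Z(x)$ so that $U(x)-Z(x)\to0$ in probability as $\ell\to\infty$. Generate $Z(x)$ from $U(x)$ and an independent seed attached to $x$, and run the Gaussian algorithms on $Z$.

Overlaps and numbers of evaluations are both multiplied by $\ell$. There are finitely many $x$, so $\max_x|U(x)-Z(x)|\to0$ in probability. Taking $\ell=\lfloor m/n\rfloor$ and padding with private points proves the following:

**Lemma:** For all $K$ and $\epsilon$, and all large $m$, there is an $\epsilon$-thin family of $K$ algorithms with $m$ evaluations in $\mathcal Y$ whose vector totals agree to within $\epsilon\sqrt m$ in every coordinate, with probability at least $1-\epsilon$.

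## C Proof related to exact mimicry

Independent random walks in three or more dimensions need not meet, so the argument of Appendix A does not apply directly. Instead we reduce the gap one coordinate at a time, and retry when an attempt fails.

A *rule* of length $n$ assigns to each input $z\in\mathbb R^d$ an algorithm with $n$ evaluations. All these algorithms use the same new space and the same seed. The output is $z$ plus the vector total obtained. Equal inputs give equal outputs, so two runs that have merged stay merged under later rules. Distances are in the maximum norm.

1) *For every $\eta>0$ there is a $\kappa$ with the following property. For every $\Lambda\ge1$ and all sufficiently large $s$, some rule of length at most $\kappa s^2$ takes any two inputs within distance $s$ to outputs within distance $s/\Lambda$, with probability at least $1-\eta$.*

It is essential that $\kappa$ does not depend on $\Lambda$.

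Begin with scalar Gaussian values and $T=\kappa_0\sigma^2$ layers, for integers $\kappa_0$ and $\sigma$. The points of each layer are indexed by $\mathbb Z_R$. On input $z$, start with the label $\lfloor\sigma z\rfloor$. In each layer evaluate the point given by the label modulo $R$. If its value is $y$, add to the label the integer $W$ nearest to $\sigma y$. This $W$ satisfies the lemma of Appendix A with an absolute constant $c$.

Inputs within $2\sigma$ have labels within $2\sigma^2$. The labels move independently until they are congruent. Choose $R$ so large that they become congruent but unequal with probability at most $1/\sigma$. By Eq. (6), they meet except with probability $3C/\sqrt{\kappa_0}+1/\sigma$.

Each run's accumulated rounding error $\sum(y-W/\sigma)$ has mean zero and variance at most $\kappa_0/4$. If the labels meet, the outputs differ by at most $1/\sigma$ plus the absolute values of these two errors. Fix $\kappa_0$ in terms of $\eta$ and $d$, and then take $\sigma$ large. The outputs are then within $\sigma/(4\Lambda)$, except with probability $\eta/(2d)$.

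Now lift this scalar rule for $i=1,\dots,d$ in turn, each time with $J$ the set of all other coordinates. By symmetry we may use the same $n'$ each time. The scalar input is the current coordinate $i$ divided by $\sqrt{n'}$. The two properties of lifting do not involve the inputs. So for small $\epsilon'$ we obtain a Gaussian rule of length $d\kappa_0\sigma^2n'$ that takes distance at most $\sigma\sqrt{n'}$ to distance at most $\sigma\sqrt{n'}/(3\Lambda)$, except with probability $3\eta/4$.

Finally apply step 5 of Appendix B, with $\ell=\lceil s^2/(\sigma^2n')\rceil$ and inputs divided by $\sqrt\ell$. For large $s$ this gives the claim, with $\kappa=2d\kappa_0$.

2) *For every $\eta\in(0,1/5)$ there is a $\kappa'$ such that, for all large $s$, some rule of length at most $\kappa's^2$ merges any two inputs within distance $s$, with probability at least $1-5\eta$.* Here the inputs are vector totals of histograms with a given common number of entries, so only finitely many occur.

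Take $\kappa$ from step 1, and choose $\Lambda\ge2$ with $128d\kappa/\Lambda^2\le\eta$. Take $s_0$ large, put $s_j=\Lambda^js_0$, and let $\mathcal C_j$ be the rule of step 1 for $s_j$.

In the rule $\mathcal R_0$, each distinct input evaluates its own private set of $n_0=\lfloor\kappa s_0^2\rfloor$ points. Two histograms whose vector totals are within $s_0$ differ by $O(s_0)$ entries. So for large $s_0$, some pair of value sequences makes them equal. Hence $\mathcal R_0$ merges them with probability at least $|\mathcal Y|^{-2n_0}>0$.

Define $\mathcal R_j$ to be the sequence

$$\mathcal C_j,\ \mathcal R_{j-1},\ \mathcal C_j,\ \mathcal R_{j-1},$$

each on new points with a new seed. By induction its length satisfies $n_j\le2\kappa s_j^2+2n_{j-1}\le4\kappa s_j^2$. By Chebyshev's inequality, $\mathcal R_{j-1}$ moves either of two inputs by more than $s_j/4$ with probability at most $32dn_{j-1}/s_j^2\le\eta$. So inputs within $s_{j-1}$ remain within $s_j$, except with probability $\eta$.

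Suppose $\mathcal R_{j-1}$ merges inputs within $s_{j-1}$ with probability at least $u$, where $0<u\le1-4\eta$. Run $\mathcal R_j$ on inputs within $s_j$, and condition on a successful outcome of the first $\mathcal C_j$. The first $\mathcal R_{j-1}$ then merges the runs with some probability $p\ge u$. With probability at least $1-p-\eta$ they are unmerged but within $s_j$. In that case the second half merges them with probability at least $(1-\eta)u$. The overall probability is therefore at least

$$(1-\eta)\big[p+(1-p-\eta)(1-\eta)u\big]\ \ge\ u+u(1-4\eta-u).$$

The iterates of the right-hand side increase to $1-4\eta$ from any starting value in $(0,1-4\eta]$. So $\mathcal R_j$ succeeds with probability at least $1-5\eta$ for all large $j$. Rounding $s$ up to the next $s_j$ proves the claim, with $\kappa'=4\kappa\Lambda^2$.

3) We can now prove the mimicry theorem. Given $\epsilon<1/2$, put $\eta=\epsilon/(5K^2)$. Choose $\delta\in(0,\epsilon]$ with $\kappa'\delta^2\le\epsilon$. For large $m$, step 2 with $s=\delta\sqrt m$ gives a rule of length $n\le\epsilon m$.

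For the first $m-n$ evaluations, run the family from the lemma of Appendix B with parameter $\delta$. Then let each algorithm apply the rule to its own vector total. Every pair has overlap at most $\delta m+n\le2\epsilon m$. All $K$ histograms are equal except with probability at most $\delta+5K^2\eta\le2\epsilon$. Fixing the seed as in Section 2.2 and rescaling $\epsilon$ gives Eq. (1). QED.
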